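# Depth in Random Sketching for ReLU Nets: An Exact Error Law and a Critical Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang, Zeng, and Lin showed that a shallow rectified linear unit (ReLU) net built from $\ell$ random thresholds and $n\asymp\ell^{d-1}$ random directions is a nearly optimal approximant in dimension $d$. They also stacked their construction into a deep one, which they left without analysis. We determine the approximation error of the deep scheme, with normalized layers and $d\ge3$, including the leading constant. For every bounded nonconstant target, the squared error with $L\ge2$ hidden layers is asymptotic to the value of a Tikhonov problem for the dual Radon transform. The regularization parameter is an explicit multiple of $\ell^{L-1}/n$. Consequently, for $n\asymp\ell^{d-1}$, the error tends to zero if and only if $L<d$, and for $L>d$ the net does no better than a constant. We also obtain the exact orders on all Sobolev classes. They show that depth makes saturation occur earlier.**

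***Index Terms*— Deep random features, Radon transform, random sketching, rectified linear unit (ReLU), saturation.**

## I. Introduction

If the hidden weights of a neural network are drawn at random and frozen, training becomes a least-squares problem. The random sketching scheme of Wang, Zeng, and Lin [1] follows this route. It projects the input on $n$ random directions and divides each projection into $\ell$ random bins by means of ReLU trapezoids. For $n\asymp\ell^{d-1}$, the error on functions of smoothness $r\le(d+1)/2$ is $O(\ell^{-r})$ up to logarithms.

### A. Motivations

Deepening is named in [1, Remark 2] as a way to pass the smoothness barrier of shallow nets, and [1, Algorithm 2] repeats the sketch over $L$ layers. The authors describe guarantees for this algorithm as difficult to derive. In a small simulation, they find that it behaves much like the shallow one. This raises a question: *what does one more sketched layer do to the approximation error?*

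Adjacent bins receive independent weights in the next layer. Each layer therefore keeps a fraction of order $1/\ell$ of the slowly varying part of its input and turns the rest into rapid oscillation. The main difficulty is to show that the $n\ell$ freely chosen outer weights cannot cancel this oscillation.

### B. Main Contributions

*1) Exact Error Law:* We find the asymptotic error for each bounded nonconstant target and each fixed depth $L\ge2$. All layers have the same finite width, and the outer weights are unrestricted.

*2) Critical Depth:* For $n\asymp\ell^\beta$ with $1<\beta<d$, the error tends to zero exactly when $L<1+\beta$. In the scaling of [1], the critical depth is the input dimension.

*3) Sharp Rates:* Below the critical depth, we give matching bounds on Sobolev classes without logarithmic factors. Saturation occurs at smoothness $(d-1)/2$.

Section II describes the scheme and earlier work. Section III states the results, Section IV proves them, and Section V concludes.

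## II. Random Sketching for Deep ReLU Nets

### A. Construction

Let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $1/2$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb B)$. Put $\sigma(t)=\max\{t,0\}$. Thresholds $-1/2=t_0<t_1<\dots<t_\ell<t_{\ell+1}=1/2$ define the trapezoids of [1], scaled here to height one:

$$\phi_k(t)=\tau^{-1}\big[\sigma(t-t_{k-1}+\tau)-\sigma(t-t_{k-1})-\sigma(t-t_k)+\sigma(t-t_k-\tau)\big].$$

Write $\phi=(\phi_1,\dots,\phi_\ell)$ and $N=n\ell$.

**Algorithm 1** Deep Sketch With Normalized Layers

For $\kappa=1,\dots,L$, perform Steps 1–3 with independent draws.

Step 1 (Thresholds): Draw $\ell$ uniform points in $(-1/2,1/2)$, sort them, and form $\phi$.

Step 2 (Inner weights): For $j=1,\dots,n$, put $G_j(x)=\xi_j\cdot x$ if $\kappa=1$, and $G_j(x)=\alpha_j\cdot u_{\kappa-1}(x)$ otherwise. Here $\xi_j$ is uniform on $\mathbb S^{d-1}$, and $\alpha_j$ is standard Gaussian in $\mathbb R^N$.

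Step 3 (Outputs): Put $z_\kappa(x)=(\phi(G_j(x)))_{j\le n}\in\mathbb R^N$ and $u_\kappa=z_\kappa/|z_\kappa|$, with $u_\kappa=e_1$ where $z_\kappa=0$.

**Output:** The span $\mathcal H_L$ of the coordinates of $z_L$.

We call $\phi(G_j)$ a *block*. Our object of study is

$$\mathcal E_L(f)=\min_{F\in\mathcal H_L}\|f-F\|^2 .$$

### B. Assumptions

Throughout, $d\ge3$ and $L\ge2$ are fixed, $\ell\to\infty$, and

$$n\asymp\ell^\beta,\qquad 1<\beta<d,\qquad 0<\tau\le\ell^{-4}n^{-1}. \tag{1}$$

This includes the scaling $\beta=d-1$ of [1], and $\tau$ lies in the range $\tau\le\ell^{-5}$ analyzed there.

Put $\epsilon=\min\{\beta-1,d-\beta,1\}/(10d)$, $h=\ell^{-1}\log^2\ell$, and $\delta_k=t_k-t_{k-1}$. Call the thresholds *regular* if

$$\max_k\delta_k\le h,\qquad \sum_k\delta_k^{-1}\le\ell^2\log^2\ell,\qquad \min_k|t_k|\ge\ell^{-2}, \tag{2}$$

and if every interval $I\subset[-1/2,1/2]$ of length at least $\ell^{-1+\epsilon/2}$ satisfies

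$$\Big|\ell\sum_{t_k\in I}\delta_k^2-2|I|\Big|\le |I|/\log\ell. \tag{3}$$

Uniform thresholds are regular with probability tending to one. Indeed, $\delta_k=Y_k/\sum_iY_i$ for independent standard exponentials $Y_i$. We have $\max Y_i=O_P(\log\ell)$ and $\sum Y_i^{-1}=O_P(\ell\log\ell)$, and the last condition in (2) fails with probability $O(1/\ell)$. Truncation and Hoeffding's inequality show that all runs of at least $\ell^{\epsilon/4}$ consecutive $Y_i$ have mean $1+o(1/\log\ell)$ and mean square $2+o(1/\log\ell)$. This gives (3).

**We fix regular thresholds in every layer.** Probabilities and expectations then refer to the inner weights.

*Remark 1:* Algorithm 2 of [1] uses unit vectors $\alpha_j$ and feeds them $\tau z_{\kappa-1}$. Under (1), its second-layer inputs have size at most $\tau\sqrt{2n}<\ell^{-3}$. By (2), every second-layer unit is then constant, and the hypothesis space contains only constants. Some rescaling is therefore necessary. Algorithm 1 keeps the uniform directions and applies the usual normalization, under which every deeper unit has a standard normal input.

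### C. Related Work

Sobolev rates for shallow nets with fixed hidden parameters go back to Petrushev [2]. Recent upper bounds and saturation theorems are given in [3] and [4].

For deep random nets, the kernel recursion is studied in [5] and [6]. Bietti and Bach [7] showed that, at infinite width, deep and shallow ReLU kernels have the same eigenvalue decay. Our results concern the finite-width span, for which depth changes the exponent of the error.

Jacot *et al.* [8] showed that finitely many Gaussian features act as a ridge penalty. This is the closest antecedent of Theorem 1. Extensions cover one layer under concentration assumptions [9], and several layers when the input dimension grows in proportion to the widths [10]. They do not cover fixed dimension with growing blocks of dependent, nearly discontinuous features. To our knowledge, neither the critical depth nor a sharp rate was known for the deep sketch.

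Our proofs use Rudelson's inequality [11], regularized operator concentration as in [12], the decoupling argument for independent columns in [13], and the geometric Brascamp–Lieb inequality [14], [15].

## III. Theoretical Behaviors

### A. Approximation Capability

Let $\mathcal Rg(\xi,t)=\int_{\xi\cdot x=t}g$ be the Radon transform. It maps $L^2(\mathbb B)$ to $L^2(\mathbb S^{d-1}\times[-1/2,1/2])$, where the sphere carries its uniform probability measure. Its adjoint is $\mathcal R^*V(x)=E_\xi V(\xi,\xi\cdot x)$. Define

$$J(f,\Lambda)=\min_{c\in\mathbb R,\,V}\big\{\|f-c-\mathcal R^*V\|^2+\Lambda\|V\|^2\big\}
=\sup_{\int g=0,\ g\ne0}\frac{\langle f,g\rangle^2}{\|g\|_\Lambda^2}, \tag{4}$$

where $\|g\|_\Lambda^2=\|g\|^2+\Lambda^{-1}\|\mathcal Rg\|^2$. The second equality is the usual duality for ridge regression.

Let $\gamma$ be the standard normal density. With all integrals taken over $[-1/2,1/2]$, put

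$$p=\int\gamma,\qquad b=\int t^2\gamma,\qquad \chi=\frac2p\int t^2\gamma^2,\qquad
\Lambda=\frac{|\mathbb B|}{2b\chi^{L-2}}\cdot\frac{\ell^{L-1}}{n}. \tag{5}$$

*Theorem 1:* For every bounded $f$ on $\mathbb B$ that is not almost everywhere constant,

$$\mathcal E_L(f)/J(f,\Lambda)\longrightarrow1\quad\text{in probability.}$$

Thus the hidden layers impose a Tikhonov penalty, although $\mathcal E_L$ is defined without regularization. Each further layer multiplies the penalty by $\ell/\chi$.

*Corollary 1:* Let $f$ be as in Theorem 1, with mean $\bar f$. The following hold in probability.

1) If $L<1+\beta$, then $\mathcal E_L(f)\to0$, but $\mathcal E_L(f)\ge c_f\,\ell^{L-1}/n$ with $c_f>0$.
2) If $L=1+\beta$, then $\mathcal E_L(f)$ stays bounded away from zero.
3) If $L>1+\beta$, then $\mathcal E_L(f)\to\|f-\bar f\|^2$.

Let $W^r=W^r(L^2(\mathbb B))$ be the Sobolev space.

*Theorem 2:* Let $L<1+\beta$, $r>0$, and $\theta=\min\{2r/(d-1),1\}$. Then

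$$\sup_{\|f\|_{W^r}\le1}E\,\mathcal E_L(f)\asymp(\ell^{L-1}/n)^{\theta}.$$

For $n\asymp\ell^{d-1}$ and a smooth nonconstant target, the comparison with the shallow sketch is as follows.

| Hidden layers | Squared error |
|---|---|
| $L=1$, from [1] | $O(\ell^{-d-1})$ up to logarithms |
| $2\le L<d$ | $\asymp\ell^{L-d}$ |
| $L=d$ | $\asymp1$ |
| $L>d$ | tends to the error of the best constant |

### B. Learning Performances

Consider regression from $m$ independent samples with $|y|\le M$ and regression function $f_\rho$. Assume that the input density is bounded above and below by positive constants on $\mathbb B$.

*Corollary 2:* Let $n\asymp\ell^{d-1}$.

1) If $L\ge d$ and $f_\rho$ is nonconstant, no estimator with values in $\mathcal H_L$ is consistent, however fast $m$ grows with $\ell$.
2) If $L<d$ and $f_\rho\in W^r$, put $a=(d-L)\theta$ and take $\ell\asymp(m/\log m)^{1/(d+a)}$. The least-squares estimator in $\mathcal H_L$, clipped to $[-M,M]$, has expected excess risk $O((m/\log m)^{-a/(d+a)})$.

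Part 1 concerns the output before any clipping, and it follows from Corollary 1. For part 2, [16, Th. 11.3] bounds the expected excess risk of clipped least squares in a space $H$ of dimension at most $N$ by $CM^2N\log m/m+8\inf_{F\in H}\|F-f_\rho\|_\rho^2$. Theorem 2 bounds the second term.

## IV. Proofs

### A. Preliminaries

Constants $C,c$ do not depend on $\ell$, which is always large. A quantity is *negligible* if it is $O(\ell^{-k})$ for every $k$. An event holds w.h.p. if its probability tends to one, and w.o.p. if its failure probability is negligible. Suppose a property of a point, or of a pair of points, holds w.o.p. uniformly. Then, by Fubini's theorem and Markov's inequality, w.o.p. it holds outside a set of negligible measure.

Put $\Omega=\ell^{1-\epsilon}$, $\lambda=\ell^{d\epsilon}(\ell^{-d}+N^{-1})$, and $\lambda'=\lambda\log^2\ell$. Then

$$(n+\ell^2)\lambda\le C\ell^{-9d\epsilon},\qquad h\Omega^{1-d}+h^d\le\lambda . \tag{6}$$

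By (1) and (2), $\tau=o(\min\delta_k)$, so $\sum_k\phi_k\le2$.

We identify kernels with integral operators and write $|g|_K^2=\langle g,Kg\rangle$. The constant kernel is $\mathbf 1$, the pointwise product is $\circ$, and $\preceq$ is the operator order. If $K'$ is a positive semidefinite kernel, then

$$K\preceq A+\lambda I\quad\Longrightarrow\quad K\circ K'\preceq A\circ K'+\lambda\sup_xK'(x,x)\,I. \tag{7}$$

To see this, write $K'=\sum_if_i\otimes f_i$ and test the hypothesis on each $gf_i$.

The Fourier slice theorem gives $\|\mathcal Rg\|^2=c_d\int|\hat g(\omega)|^2|\omega|^{1-d}d\omega$. From now on, let

$$A(x,y)=\int e^{i\omega\cdot(x-y)}a(\omega)\,d\omega,\qquad a(\omega)=|\omega|^{1-d}(1+|\omega|/\Omega)^{-2}.$$

Since $a$ decreases radially, $(a*a)(\omega)\le2a(\omega/2)\int a\le C\Omega\,a(\omega)$. Hence

$$A(x,x)\le C\Omega,\qquad A\circ A\preceq C\Omega A,\qquad
c|g|_A^2\le\|\mathcal Rg\|^2\le C|g|_A^2+C\Omega^{1-d}\|g\|^2. \tag{8}$$

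We need two standard concentration results.

*Lemma 1:* Let $Y_j$ be independent positive operators on a Hilbert space whose ranges together span at most $N$ dimensions. Put $S=\|\sum EY_j\|$ and $R=\log N\cdot E\max_j\|Y_j\|$. Then

$$E\Big\|\sum_j(Y_j-EY_j)\Big\|\le C(\sqrt{SR}+R).$$

*Proof:* We follow [11]. Call the left side $x$. Symmetrize and condition on the $Y_j$. On the span of their ranges, the matrix Khintchine inequality gives $E\|\sum\pm Y_j\|\le C(\log N\,\|\sum Y_j^2\|)^{1/2}$. Since $\|\sum Y_j^2\|\le\max\|Y_j\|\,\|\sum Y_j\|$, we obtain $x\le C\sqrt{R(S+x)}$. ■

*Lemma 2:* Let $\alpha$ be a standard Gaussian vector. Let $U(x)$ be matrices with $U(x)U(x)^T\succeq I/2$ and $\int U(x)^TU(x)dx\preceq sI$. Put $Y=\int F(x,U(x)\alpha)dx$, where $0\le F\le1$. Then, for $t>0$,

$$P\big\{|Y-EY|>C(\sqrt{st\,EY}+st)\big\}\le2e^{-t}.$$

*Proof:* The Gaussian form of the geometric Brascamp–Lieb inequality [14], [15] states the following. If $c_i>0$ and orthogonal projections $P_i$ satisfy $\sum c_iP_i\preceq I$, then $E\prod f_i(P_i\alpha)^{c_i}\le\prod(Ef_i(P_i\alpha))^{c_i}$ for all $f_i\ge0$. When the $\log f_i$ are bounded, this passes from sums to integrals by sampling the indices and using the law of large numbers.

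The projection onto the row space of $U(x)$ is at most $2U(x)^TU(x)$. We may therefore use the weights $dx/(2s)$ and the functions $e^{\vartheta F}$. This gives

$$\log Ee^{\vartheta Y/(2s)}\le(e^\vartheta-1)EY/(2s),\qquad\vartheta\in\mathbb R.$$

The claim is the Chernoff bound for this Poisson moment generating function. ■

### B. Kernels of the Hidden Layers

Let $K_\kappa(x,y)=u_\kappa(x)\cdot u_\kappa(y)\in[0,1]$ and $Z_\kappa(x,y)=z_\kappa(x)\cdot z_\kappa(y)/n$. Let $\bar Z_\kappa$ be the expectation of $Z_\kappa$ given the earlier layers.

The letter $G$ denotes a standard normal variable. Put $p_1=1$. In a layer $\kappa\ge2$, put $p_\kappa=E|\phi(G)|^2$ and $\nu=E[G\phi(G)]\in\mathbb R^\ell$. By (2) and (3),

$$p_\kappa\to p,\qquad |\nu|^2/p_\kappa=(1+o(1))\chi/\ell . \tag{9}$$

*Lemma 3:* Uniformly in $g\in L^2(\mathbb B)$,

$$|g|_{\bar Z_1}=(1+o(1))\sqrt{2/\ell}\,\|\mathcal Rg\|+O(\sqrt\lambda)\|g\|.$$

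*Proof:* Put $v=\mathcal Rg(\xi,\cdot)$ and $S(v)^2=\ell\sum_k\langle v,\phi_k\rangle^2$, so that $\ell|g|^2_{\bar Z_1}=E_\xi S(v)^2$. By the Cauchy–Schwarz inequality, the seminorm $S$ is at most $C\log\ell$ times the $L^2$ norm.

Split $v=v_1+v_2$ into frequencies below and above $\Omega$. Divide $[-1/2,1/2]$ into equal intervals of length between $\ell^{-1+\epsilon/2}$ and twice this number. Let $\bar v$ be the average of $v_1$ on each interval, and zero elsewhere. The inequalities of Poincaré and Bernstein give

$$\|v-\bar v\|\le C\ell^{-\epsilon/2}\|v_1\|+\|v_2\|.$$

By (3), $S(\bar v)^2=(2+o(1))\|\bar v\|^2$. Here the trapezoids that cross an endpoint do not matter, because $\ell h^2=o(\ell^{-1+\epsilon/2})$. Therefore $S(v)=(\sqrt2+o(1))\|v\|+O(\log\ell)\|v_2\|$.

The slice theorem gives $E_\xi\|v_2\|^2\le C\Omega^{1-d}\|g\|^2$. Now take the $L^2$ norm in $\xi$ and use (6). ■

Put $X=\{x\in\mathbb B:|x|\ge20h\}$ and $\varepsilon_0=n^{-1/2}\log\ell+h^{(d-1)/2}$. Note that $\varepsilon_0^2\le\ell\lambda$.

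*Lemma 4:* The following hold w.o.p., uniformly in the points.

a) For $x\in\mathbb B$, we have $|z_\kappa(x)|^2/n=p_\kappa+O(\varepsilon_0)$. This remains true conditionally on the earlier layers and on any one block.

b) For $x,y\in X$ with $\varrho=|x-y|\ge\ell^{-2}$,

$$K_\kappa(x,y)\le1-c\min\{1,\varrho/h\},\qquad K_\kappa(x,y)\le Ch/\varrho+\ell^{-1/3}.$$

*Proof:* a) By Hoeffding's inequality, it suffices to check the mean, and only $\kappa=1$ needs an argument. We have $|\phi(\xi\cdot x)|=1$ unless $\xi\cdot x$ exceeds $t_\ell$ or lies on a ramp. The first event has probability $O(h^{(d-1)/2})$. The second is impossible for $|x|<\ell^{-2}/2$. For other $x$, it has probability $O(\ell^3\tau)=O(1/n)$, since $\xi\cdot x$ has density at most $C/|x|$.

b) A block contributes to $z_\kappa(x)\cdot z_\kappa(y)$ only if $|G_j(x)-G_j(y)|\le2h$. For $\kappa=1$, this has probability at most $Ch/\varrho$. Hoeffding's inequality and part a) give the second bound.

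For the first bound with $\kappa=1$, let $\varsigma=\pm1$ be the sign of $x\cdot(y-x)$, chosen arbitrarily if this product is zero. Condition on $\xi\cdot x=t\in[|x|/4,|x|/2]$. Splitting $y-x$ into components parallel and orthogonal to $x$ shows that $\varsigma\,\xi\cdot(y-x)\ge\varrho/4$ with probability at least $c$. By (2), a fraction at least $c\min\{1,\varrho/h\}$ of these values of $t$ satisfy $\varsigma(t_k-t)\in[\varrho/12,\varrho/6]$ for some $k$.

When both events occur, $\phi(\xi\cdot x)$ has norm at least one and its support is disjoint from that of $\phi(\xi\cdot y)$. The expected number of such blocks is at least $cn\min\{1,\varrho/h\}$, which exceeds a positive power of $\ell$. By Chernoff's bound, w.o.p. at least half this number occur. Since $|z_1(x)|^2\le2n$, the first bound follows.

For $\kappa\ge2$, use induction. The first bound in layer $\kappa-1$ shows that $G_j(x)-G_j(y)$ has variance at least $c/(\ell\log^2\ell)$. A block therefore contributes with probability at most $\ell^{-2/5}$. So $K_\kappa(x,y)\le\ell^{-1/3}$ w.o.p., which implies both bounds. ■

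The next lemma follows the smooth signal through the layers. Put $s_\kappa^2=2\chi^{\kappa-1}\ell^{-\kappa}$.

*Lemma 5:* W.h.p., for all $\kappa<L$ and all $g\in L^2(\mathbb B)$,

$$|g|_{K_\kappa}\le(1+o(1))s_\kappa\|\mathcal Rg\|+C\sqrt\lambda\|g\|+C\ell^{-1/2}\Big|\int g\Big|. \tag{10}$$

Moreover, with $A_\kappa=C(\ell^{-1}\mathbf 1+\ell^{-\kappa}A)$,

$$K_\kappa^{\circ q}\preceq(C\ell^{-\epsilon})^{q-1}A_\kappa+C\lambda I\qquad\text{for all }q\ge1. \tag{11}$$

*Proof:* We first show that (10) implies (11). By (6) and (8), it gives $K_\kappa\preceq A_\kappa+C_1\lambda I$. The diagonal of $A_\kappa$ is $O(\ell^{-\epsilon})$, and that of $K_\kappa$ is one. Two applications of (7) give, by induction on $q$,

$$K_\kappa^{\circ q}\preceq A_\kappa\circ K_\kappa^{\circ(q-1)}+C_1\lambda I\preceq A_\kappa^{\circ q}+2C_1\lambda I.$$

By (8), $A_\kappa\circ A_\kappa\preceq C\ell^{-\epsilon}A_\kappa$, and (11) follows.

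We prove (10) by induction on $\kappa$, in three steps.

*Step 1: the mean kernel.* The bound (10) holds for $\bar Z_\kappa/p_\kappa$ in place of $K_\kappa$. For $\kappa=1$, this is Lemma 3. For $\kappa\ge2$, let $H_q$ be the orthonormal Hermite polynomials. Mehler's formula gives

$$\bar Z_\kappa=\sum_{q\ge0}a_qK_{\kappa-1}^{\circ q},\qquad a_q=|E[\phi(G)H_q(G)]|^2 .$$

Here $a_1=|\nu|^2$ and $\sum a_q=p_\kappa$. Cramér's inequality $|H_q(t)|\le2e^{t^2/4}$ [17, 22.14.17] and (3) give $a_q\le C/\ell$ for all $q$. By (11), the terms with $q\ge2$ sum to at most $C\ell^{-1-\epsilon}A_{\kappa-1}+C\lambda I$. The claim now follows from (9) and the induction hypothesis.

*Step 2: sampling.* Given the earlier layers, $Z_\kappa$ is the mean of $n$ independent positive operators $Z^{(j)}$ of rank at most $\ell$. Schur's test gives $\|Z^{(j)}\|\le2\max_k\int\phi_k(G_j(x))dx\le C$.

For $\kappa=1$, these integrals are $O(h)$. For $\kappa\ge2$, they are $O(h)$ w.o.p. by Lemma 2, applied with $U=u_{\kappa-1}^T$, $s=C/\ell\ge\|K_{\kappa-1}\|$, and $t=\log^2\ell$.

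Apply Lemma 1 to $n^{-1}(\bar Z_\kappa+\lambda I)^{-1/2}Z^{(j)}(\bar Z_\kappa+\lambda I)^{-1/2}$. We have $S\le1$ and $R\le Ch\log\ell/(n\lambda)=o(1)$. Hence, w.h.p.,

$$Z_\kappa\preceq(1+o(1))(\bar Z_\kappa+\lambda I).$$

In particular, $\|Z_\kappa\|\le C/\ell$.

*Step 3: normalization.* By Lemma 4a), $u_\kappa=(1+O(\varepsilon_0))z_\kappa/\sqrt{np_\kappa}$ outside a set of negligible measure. Thus

$$|g|_{K_\kappa}\le p_\kappa^{-1/2}|g|_{Z_\kappa}+C\varepsilon_0\ell^{-1/2}\|g\|.$$

Since $\varepsilon_0^2\le\ell\lambda$, this proves (10). ■

### C. Near Orthogonality in the Last Layer

We condition on the first $L-1$ layers, discarding events of vanishing probability. Write $u=u_{L-1}$ and $K=K_{L-1}$.

Put $\gamma_k=E\phi_k(G)\asymp\delta_k$ and $\psi_k^0=(\phi_k-\gamma_k)/\sqrt{\gamma_k}$. The covariance matrix $\Sigma$ of $\psi^0(G)$ equals $I-(\sqrt{\gamma_k\gamma_{k'}})_{k,k'}$ up to $o(1)$ in norm. Since $\sum\gamma_k\to p<1/2$, we have $\Sigma\succeq I/2$. Define

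$$\psi=\Sigma^{-1/2}\psi^0,\qquad \Psi_ja_j=a_j\cdot\psi(G_j(\cdot)),\qquad \Psi a=\sum_j\Psi_ja_j .$$

Every element of $\mathcal H_L$ is a constant plus $\Psi a$ for some $a\in\mathbb R^N$.

Mehler's formula gives $E\Psi_j\Psi_j^*=\sum_{q\ge1}b_qK^{\circ q}$, where $b_q=|E[\psi(G)H_q(G)]|^2$. The coordinates of $\psi(G)$ are orthonormal, so $b_q\le1$ and $\sum b_q=\ell$. Also, $\psi$ takes a single value on $\{|t|>1/2+\tau\}$, where $G$ integrates to zero. Bessel's inequality therefore gives $b_1\le b+o(1)$.

Let $L^2_0(X)$ consist of the functions supported in $X$ with integral zero.

*Lemma 6:* For $g\in L_0^2(X)$,

$$\sum_{q\ge2}b_q|g|^2_{K^{\circ q}}\le C\ell^{1-L-\epsilon}\|\mathcal Rg\|^2+C\lambda'\|g\|^2.$$

*Proof:* For $q\le q_0=\lceil\log^2\ell\rceil$, use (11). The remaining terms form a kernel bounded by $\min\{\ell,K^{q_0}/(1-K)\}$.

Apart from a negligible set of pairs, Lemma 4b) shows that this kernel is negligible for $|x-y|\ge h$. It is at most $Ch/|x-y|$ for $\ell^{-2}\le|x-y|\le h$, and at most $\ell$ for closer pairs. Schur's test bounds its norm by $C(h^d+\ell^{1-2d})\le C\lambda$. The exceptional pairs contribute a negligible Hilbert–Schmidt norm. ■

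We now remove the smooth signal with a filter. Fix an integer $D\ge2$, on which constants may depend, and define $c_i$ by

$$\sum_{|i|\le dD}c_i\zeta^i=\Big(1-\Big|\frac1D\sum_{k=0}^{D-1}\zeta^k\Big|^2\Big)^d,\qquad|\zeta|=1.$$

This symbol takes values in $[0,1]$ and vanishes to order $2d$ at $\zeta=1$. By Parseval's identity, $\sigma_D=\sum c_i^2$ tends to one as $D\to\infty$.

The matrix $\int uu^Tdx$ has the same nonzero eigenvalues as $K$. Write $u=u'+u''$, where $u'$ is the projection on the eigenvectors with eigenvalue above $2C_1\lambda$. Taking the trace of $K\preceq A_{L-1}+C_1\lambda I$ over the corresponding eigenspace of $K$ gives

$$\int|u'|^2\le2\operatorname{tr}A_{L-1}\le C\ell^{-\epsilon}.$$

Put $x_i=x+i\Omega^{-1}e_1$ for $|i|\le dD$. Let $X_0$ be the set of $x$ such that, for all $i\ne i'$,

$$x_i\in X,\qquad|u'(x_i)|^2\le\ell^{-\epsilon/2},\qquad K(x_i,x_{i'})\le\ell^{-\epsilon/2}.$$

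Markov's inequality and Lemma 4b) give $|X_0|=|\mathbb B|-o(1)$.

Define $\Delta:L^2(\mathbb B)\to L^2(X_0)$ by $\Delta F(x)=\sum_ic_iF(x_i)$. It annihilates constants and has norm at most one. Put $B_j=\Delta\Psi_j$ and $B=\Delta\Psi$.

The adjoint $\Delta^*$ maps into $L_0^2(X)$. The zero of the symbol and the slice theorem give $\|\mathcal R\Delta^*\|^2\le C\Omega^{1-d}$. By (6), (10), and Lemma 6,

$$\|EB_jB_j^*\|\le C\lambda'. \tag{12}$$

*Lemma 7:* $\|B^*B-\sigma_D|\mathbb B|I\|\to0$ in probability.

*Proof:* Put $\eta=\ell^{-\epsilon/4}\log\ell$. We first show that, w.o.p., for all $j,j'$,

$$\big\|B_j^*B_{j'}-1_{\{j=j'\}}\sigma_D|X_0|I\big\|\le C\eta . \tag{13}$$

Condition on the components of the $\alpha_j$ in the eigenspace defining $u'$. W.o.p., all $|\alpha_j\cdot u'(x_i)|$ are at most $\eta$ outside a negligible subset of $X_0$. For the remaining $x$ and for $(j,i)\ne(j',i')$, consider the pair $(G_j(x_i),G_{j'}(x_{i'}))$. Its conditional mean is $O(\eta)$ and its conditional covariance is $I+O(\eta)$. Its density on $[-1,1]^2$ is therefore $(1+O(\eta))\gamma\otimes\gamma$.

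Lemma 2 applies to the remaining Gaussian components with $s=4C_1\lambda$ and $t=\log^2\ell$. W.o.p.,

$$\int_{X_0}\phi_k(G_j(x_i))\phi_{k'}(G_{j'}(x_{i'}))dx=|X_0|\gamma_k\gamma_{k'}+O\big(\eta\gamma_k\gamma_{k'}+\sqrt{\lambda'\gamma_k\gamma_{k'}}+\lambda'\big).$$

By (2) and (6), $\lambda'\le\eta^2\gamma_k$. So the same lemma gives $\int_{X_0}\phi_k(G_j(x_i))dx=|X_0|\gamma_k(1+O(\eta))$. After centering and scaling, the matrix $\int_{X_0}\psi^0(G_j(x_i))\psi^0(G_{j'}(x_{i'}))^Tdx$ has Hilbert–Schmidt norm at most

$$C\Big(\eta+\ell\sqrt{\lambda'}+\lambda'\sum_k\gamma_k^{-1}\Big)\le C\eta .$$

For $(j,i)=(j',i')$, apply Lemma 2 to the functions $\phi_k\phi_{k'}$. They vanish unless $|k-k'|\le1$, and the error in each remaining integral is $O(\eta\sqrt{\gamma_k\gamma_{k'}})$. The matrix is then $|X_0|\Sigma+O(\eta)$ in norm. Summing with the weights $c_ic_{i'}$ and conjugating by $\Sigma^{-1/2}$ proves (13).

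The norms in (13) are always bounded by a power of $\ell$. Hence $E\max_j\|B_j\|^2\le C$ and $E\max_{j\ne j'}\|B_j^*B_{j'}\|^2\le C\eta^2$.

It remains to bound the off-diagonal part $\Gamma$ of the block matrix $B^*B$. For $T\subset\{1,\dots,n\}$, let $B_T$ consist of the blocks in $T$. Averaging over a uniformly random $T$ gives $E\|\Gamma\|\le4\max_TE\|B_T^*B_{T^c}\|$. We apply Lemma 1 and (12) three times.

For the operators $B_iB_i^*$, $i\in T$, they give

$$E\|B_T\|^2\le C\log\ell.$$

For the operators $\bigoplus_{j\notin T}B_j^*B_iB_i^*B_j$, $i\in T$, conditionally on $B_{T^c}$, they give

$$E\max_{j\notin T}\|B_T^*B_j\|^2\le C(n\lambda'+\eta^2\log\ell).$$

For the operators $B_T^*B_jB_j^*B_T$, $j\notin T$, conditionally on $B_T$, they give

$$E\|B_T^*B_{T^c}\|^2\le Cn\lambda'E\|B_T\|^2+C\log\ell\;E\max_{j\notin T}\|B_T^*B_j\|^2 .$$

The right side tends to zero by (6). ■

### D. Lower Bound

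*Proposition 1:* Let $f\in L^2(\mathbb B)$ and $0\ne g\in L_0^2(X)$ be deterministic. They may depend on $\ell$. Then, w.h.p.,

$$\mathcal E_L(f)\ge(1-o(1))\langle f,g\rangle^2/\|g\|_\Lambda^2 .$$

*Proof:* Separating the first Hermite component, write $\Psi_j^*g=E[G\psi(G)]\,\langle g,G_j\rangle+R_j$. Given the earlier layers, the variables $\langle g,G_j\rangle$ are independent centered Gaussians of variance $|g|_K^2$. Lemma 6 bounds $E|R_j|^2$.

By (5), $nbs_{L-1}^2=|\mathbb B|/\Lambda$, and by (6), $n\lambda'\to0$. The law of large numbers, (10), and Markov's inequality therefore give, w.h.p.,

$$\|g\|^2+|\Psi^*g|^2/|\mathbb B|\le(1+o(1))\|g\|_\Lambda^2. \tag{14}$$

Let $P$ be the projection on the span of $\Delta f$ and $\Delta g$. By (12), $E\|PB\|_{HS}^2\le Cn\lambda'\to0$.

Take any $F=c+\Psi a$, and write $F-f=tg+g^\perp$ with $g^\perp\perp g$. Then $(I-P)\Delta g^\perp=(I-P)Ba$. By Lemma 7, w.h.p. and simultaneously for all $F$,

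$$\|F-f\|^2=t^2\|g\|^2+\|g^\perp\|^2\ge t^2\|g\|^2+(\sigma_D-o(1))|\mathbb B||a|^2. \tag{15}$$

Since $\int g=0$, we have $\langle f,g\rangle=a\cdot\Psi^*g-t\|g\|^2$. The Cauchy–Schwarz inequality yields

$$\langle f,g\rangle^2\le\big(t^2\|g\|^2+|\mathbb B||a|^2\big)\big(\|g\|^2+|\Psi^*g|^2/|\mathbb B|\big).$$

Insert (14) and (15). Since $D$ is arbitrary and $\sigma_D\to1$, the claim follows. ■

### E. Constructing Deep ReLU Nets

*Proposition 2:* Uniformly in $f\in L^2(\mathbb B)$,

$$(E\,\mathcal E_L(f))^{1/2}\le(1+o(1))J(f,\Lambda)^{1/2}+Cn^{-1/2}\|f\|.$$

*Proof:* Put $\mu=2\Lambda/\ell\ge c/n$. For $W\in L^2(\mathbb S^{d-1};\mathbb R^\ell)$, let $\mathcal TW(x)=E_\xi[W(\xi)\cdot\phi(\xi\cdot x)]$, with the first-layer thresholds. Then $\mathcal T\mathcal T^*=\bar Z_1$.

Apply the duality in (4) to $\mathcal T$, and use Lemma 3 and $\lambda=o(\mu)$. We obtain $W$ and $F_0=\mathcal TW$ such that

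$$\|f-c_0-F_0\|^2+Q\le(1+o(1))J(f,\Lambda),\qquad Q=\mu\|W\|^2, \tag{16}$$

where $c_0$ is the mean of $f-F_0$. Also $\|F_0\|^2\le C\|W\|^2/\ell$.

*Hidden layers.* Define vectors in $\mathbb R^N$, block by block, by

$$w_1=n^{-1/2}(W(\xi_j))_j,\qquad w_\kappa=\sqrt{p_\kappa/n}\,\big((\alpha_j\cdot w_{\kappa-1})\,\nu/|\nu|^2\big)_j\quad(2\le\kappa<L).$$

By (9), $E|w_\kappa|^2=(1+o(1))(\ell/\chi)^{\kappa-1}\|W\|^2$. Put $\tilde F_\kappa=w_\kappa\cdot z_\kappa/\sqrt{np_\kappa}$ and $F_\kappa=w_\kappa\cdot u_\kappa$.

For a unit vector $u$ and a bounded function $\Phi$,

$$E[(\alpha\cdot w)\Phi(\alpha\cdot u)]=(w\cdot u)\,E[G\Phi(G)]. \tag{17}$$

Hence $\tilde F_\kappa$ is an average of $n$ conditionally independent terms with mean $F_{\kappa-1}$. For $\kappa=1$, the bound $\|Z^{(j)}\|\le Ch$ gives

$$E\|\tilde F_1-F_0\|^2\le Ch\|W\|^2/n=o(Q).$$

For $2\le\kappa<L$, we have $|\nu\cdot\phi|/|\nu|^2\le C\log^2\ell$, so

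$$E\|\tilde F_\kappa-F_{\kappa-1}\|^2\le Cn^{-1}\log^4\ell\;E|w_{\kappa-1}|^2=o(Q).$$

On the event of Lemma 4a), $|F_\kappa(x)-\tilde F_\kappa(x)|\le C\varepsilon_0|\tilde F_\kappa(x)|$. Otherwise the difference is at most $C|w_\kappa|$. Given the earlier layers, $|w_\kappa|^2$ is a sum of terms that each depend on one block. The exceptional event thus contributes a negligible multiple of $E|w_\kappa|^2$. Since $\varepsilon_0^2\|F_0\|^2\le C\lambda\|W\|^2=o(Q)$, induction gives

$$E\|F_{L-1}-F_0\|^2=o(Q). \tag{18}$$

*Last layer.* Let $\Phi$ be the multiple of $\sum_kt_k\phi_k$ with $E[G\Phi(G)]=1$. It is uniformly bounded, and $E\Phi(G)^2\to1/b$. Put

$$F=\frac1n\sum_j(\alpha_j\cdot w_{L-1})\Phi(G_j)\in\mathcal H_L.$$

By (17), its conditional mean is $F_{L-1}$. Splitting $w$ along $u$ shows that $E[(\alpha\cdot w)^2\Phi(\alpha\cdot u)^2]\le|w|^2E\Phi(G)^2+C(w\cdot u)^2$. Therefore

$$E\|F-F_{L-1}\|^2\le(1+o(1))\frac{|\mathbb B|}{bn}E|w_{L-1}|^2+\frac CnE\|F_{L-1}\|^2\le(1+o(1))Q .$$

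The difference $F-F_{L-1}$ is centered. Together with (16) and (18), this gives $E\|f-c_0-F\|^2\le(1+o(1))J(f,\Lambda)$.

Finally, the function $(n\sum_k\gamma_k)^{-1}\sum_{j,k}\phi_k(G_j)\in\mathcal H_L$ approximates $1$ with mean squared error $O(1/n)$. Add $c_0$ times this function to $F$, and note that $c_0^2/n\le C\|f\|^2/n+o(Q)$. ■

### F. Proof of Theorem 1 and Corollary 1

Write $J=J(f,\Lambda)$. Testing (4) with $g=f-\bar f$ gives

$$J\ge c_f\min\{1,\Lambda\}. \tag{19}$$

Since $\Lambda\ge c\ell/n$ and $\beta<d$, both $1/n$ and $h^{d-1}$ are $o(\min\{1,\Lambda\})$. Proposition 2 now gives $E\,\mathcal E_L(f)\le(1+o(1))J$.

Let $(c,V)$ minimize (4), and put $g=f-c-\mathcal R^*V$. The normal equations give $\int g=0$ and $\mathcal Rg=\Lambda V$. Thus $\langle f,g\rangle=\|g\|_\Lambda^2=J$.

To apply Proposition 1, we must remove the part $g_0=g1_{\mathbb B\setminus X}$. A function $v$ supported in $\mathbb B\setminus X$ satisfies $\|\mathcal Rv\|^2\le Ch^{d-1}\|v\|^2$, by the Cauchy–Schwarz inequality on each hyperplane. The adjoint form of this bound, with $|c|\le C(\|f\|+\|V\|)$ and $\|V\|^2\le J/\Lambda$, gives

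$$\|g_0\|^2\le Ch^d\|f\|_\infty^2+Ch^{d-1}J/\Lambda=o(J).$$

Put $g'=g-g_0+(|X|^{-1}\int g_0)1_X\in L^2_0(X)$. Then

$$\|g-g'\|_\Lambda^2\le C(1+h^{d-1}/\Lambda)\|g_0\|^2=o(J).$$

By (4), $|\langle f,g-g'\rangle|\le\sqrt J\,\|g-g'\|_\Lambda=o(J)$. Proposition 1 with $g'$ gives $\mathcal E_L(f)\ge(1-o(1))J$ w.h.p. Together with the bound on the mean, this proves Theorem 1.

By (4), $J\to\|f-\bar f\|^2$ as $\Lambda\to\infty$. Since $\mathcal R$ is injective, $\mathcal R^*$ has dense range, so $J\to0$ as $\Lambda\to0$. These facts and (19) prove Corollary 1. ■

### G. Proof of Theorem 2

Extend $f$ boundedly to $W^r(L^2(\mathbb R^d))$. The inequality $y^\theta\le1+y$ gives $(1+|\omega|)^{-2r}\le\Lambda^\theta(1+\Lambda^{-1}|\omega|^{1-d})$. By Plancherel's theorem and the slice theorem,

$$\langle f,g\rangle^2\le C\Lambda^\theta\|f\|^2_{W^r}\|g\|_\Lambda^2 .$$

Thus $J(f,\Lambda)\le C\Lambda^\theta\|f\|^2_{W^r}$, and Proposition 2 gives the upper bound.

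For the lower bound, fix a nonzero smooth radial function $v$ supported in $\{1/8<|x|<1/4\}$. For $k\ge1$, put $g(x)=v(x)\sin(k\,e_1\cdot x)$ and $f=k^{-r}g$. The function $g$ is odd, so it belongs to $L_0^2(X)$. We have $\|g\|\asymp1$, $\|f\|_{W^r}\le C$, and $\|\mathcal Rg\|^2\le Ck^{1-d}$. Proposition 1 gives, w.h.p.,

$$\mathcal E_L(f)\ge\frac{ck^{-2r}}{1+\Lambda^{-1}k^{1-d}}.$$

Take $k=\Lambda^{-1/(d-1)}$ if $r<(d-1)/2$, and $k=1$ otherwise. In both cases the right side is at least $c\Lambda^\theta$. ■

## V. Conclusion

Stacking random sketches has the same effect on the approximation error as a Tikhonov penalty of order $\ell^{L-1}/n$. In the scaling that makes the shallow sketch nearly optimal, every added layer worsens the rate, and $d$ layers destroy consistency.

Our proofs require narrow ramps, $d\ge3$, and $1<\beta<d$. They do not cover the simulation in [1, Sec. V], which uses $\ell\le5$ and $\tau\ge0.1$. The planar case and the case of wide ramps remain open.
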